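# The limits of the correction step in projection descent methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection descent method computes a few predictors from the current iterate and then moves along a linear combination of the directions they provide. We ask how fast it can be on monotone Lipschitz variational inequalities when the combination and the step length are chosen in the best possible way. We assume that the number of predictors is bounded and that their coefficient vectors are bounded, uniformly distinct, and have uniformly positive sums. The coefficients of the correction are unrestricted.

We construct a constrained problem in $\ell^2$ on which every choice of corrections, even one that uses the solution, leaves a residual at least of order $N^{-1/2}(\ln N)^{-4}$ after $N$ iterations. For deterministic rules based on inner products, dimension $O(N)$ suffices. Conversely, a randomized correction reaches residual $\varepsilon$ on every solvable monotone Lipschitz problem in $O(\varepsilon^{-2}/\ln(1/\varepsilon))$ expected iterations. Within this class, the correction step can therefore improve the order of the extragradient complexity, but not its exponent.

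**MSC:** 49J40; 65K15; 90C60

**Keywords:** variational inequalities; projection method; descent directions; optimal step size; lower complexity bounds

## 1 Introduction

Many projection methods for variational inequalities descend from the extragradient method of Korpelevich [1],
$$\tilde u^k=P_K[u^k-\rho T(u^k)],\qquad u^{k+1}=P_K[u^k-\rho T(\tilde u^k)].$$
Much effort has gone into its second step, the correction. Projection and contraction methods [2, 3] use new directions and step lengths, and Fu [4] added a second predictor. Bnouhachem, Ansari and Wen [5] combined two descent directions linearly and chose the step length by maximizing a lower bound for the progress of one iteration. Such bounds do not say how much a good correction can gain over a whole run.

For monotone Lipschitz operators, the extragradient residual after $N$ iterations is $O(N^{-1/2})$ [6, 7]. This order cannot be improved by methods that keep one iterate and use constant coefficients [8]. Anchored methods attain $O(N^{-1})$ [9, 10], but they carry a second vector from one iteration to the next.

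Variable step sizes can sometimes replace that vector. They accelerate gradient descent [11] and methods for bilinear games [12, 13]. Wu, Zheng, Cai and Luo [13] ask whether acceleration by step sizes alone extends to general monotone variational inequalities. Even for gradient descent, the recent lower bounds [14, 15] concern schedules fixed in advance, so they do not apply to step lengths computed from the iterates.

The aim of this paper is to determine, up to logarithmic factors, what the best correction can achieve when the predictors satisfy condition (3) below. Let $L$ be the Lipschitz constant, $R$ the initial distance to a solution, and $x=LR/\varepsilon$. We prove two results.

- A randomized correction reaches residual $\varepsilon$ in $O(x^2/\ln x)$ expected iterations (Theorem 1). To our knowledge, this is the first worst-case bound $o(x^2)$ for general monotone Lipschitz problems by a method that keeps only its current iterate and uses boundedly many evaluations per iteration.
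- There is a constrained problem in $\ell^2$ on which every sequence of corrections needs $\Omega(x^2/\ln^8x)$ iterations (Theorem 2). The weights may have any sign and size. They may also be adaptive, random, or optimized over the whole run with full knowledge of the problem.

The obstruction does not occur for affine equations, where the same methods can attain $O(N^{-1})$ (Remark 2). The lower bound does not cover unbounded prediction steps, such as those in [13].

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with projection $P_K$ and normal cone $N_K$. Let $T:K\to\mathcal H$ be monotone and $L$-Lipschitz. We seek $u^*\in K$ such that
$$\langle T(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in K,\tag{1}$$
and we assume that a solution exists. Accuracy is measured by
$$\operatorname{res}(u)=L\,\|u-P_K[u-T(u)/L]\|.$$
Since $P_K$ is nonexpansive, $\operatorname{res}(u)\le\|v\|$ for every $v\in T(u)+N_K(u)$. We call $T$ *$1/L$-cocoercive* if $L\langle T(u)-T(v),u-v\rangle\ge\|T(u)-T(v)\|^2$ on $K$. Such an operator is monotone and $L$-Lipschitz.

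Part (a) of the first lemma is classical [1]. Part (b) is a quantitative form of the residual monotonicity in [7].

**Lemma 1** *Let $\rho=1/(2L)$, $x\in K$, and*
$$\tilde x=P_K[x-\rho T(x)],\quad x'=P_K[x-\rho T(\tilde x)],\quad v'=x-x'-\rho(T(\tilde x)-T(x')).\tag{2}$$
*Then $v'\in\rho T(x')+N_K(x')$, and the following hold.*

(a) $\|x'-u^*\|^2\le\|x-u^*\|^2-\frac17\|v'\|^2$.

(b) *If $v\in\rho T(x)+N_K(x)$, then both $\|v-v'\|^2$ and $\|v-(x-x')\|^2$ are at most $4(\|v\|^2-\|v'\|^2)$.*

*Proof* Put $g=x-\tilde x$ and $g'=x-x'$, so that $\|v'-g'\|\le\frac12\|g-g'\|$. The definitions give $g-\rho T(x)\in N_K(\tilde x)$ and $v'-\rho T(x')\in N_K(x')$. The standard extragradient estimate is
$$\|x'-u^*\|^2\le\|x-u^*\|^2-(1-\rho L)(\|g\|^2+\|g-g'\|^2).$$
Together with $\|v'\|\le\|g\|+\frac32\|g-g'\|$, it yields (a).

For (b), test the normal vectors at $x,\tilde x,x'$ against $\tilde x,x',x$, respectively, and add $\rho\langle T(x)-T(x'),g'\rangle\ge0$. We obtain $\langle g-v',g'\rangle+\langle v-g,g\rangle\ge0$. Hence
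$$\|v\|^2-\|v'\|^2\ge\|v-g\|^2+\|g-g'\|^2-\|v'-g'\|^2\ge\|v-g\|^2+\tfrac34\|g-g'\|^2.$$
Both $\|v-v'\|$ and $\|v-g'\|$ are at most $\|v-g\|+\frac32\|g-g'\|$, so the Cauchy–Schwarz inequality gives (b). □

We also need three known facts. Norms in the auxiliary spaces $F$ and $E$ are written $|\cdot|$.

**Lemma 2** *There are separable infinite-dimensional real Hilbert spaces $F$ and $E$ with the following properties.*

(a) [16] *There is a map $\Phi:\ell^2\to F$ with $\langle\Phi(z),\Phi(z')\rangle=\exp(-\|z-z'\|^2/2)$.*

(b) [17] *There are skew-adjoint operators $\Gamma(f)$ on $E$, linear in $f\in\mathbb R\oplus F$, with $|\Gamma(f)\xi|=|f||\xi|$.*

(c) [18] *There is a Lipschitz map $r$ from $E$ to its unit sphere with $r(\xi)=\xi/|\xi|$ for $|\xi|\ge1$.*

In (b), $E$ is the antisymmetric Fock space of $\mathbb R\oplus F$, and $\Gamma(f)$ is creation minus annihilation. We denote the Lipschitz constant of $r$ by $C_0$. The map $\Phi$ is $1$-Lipschitz and takes unit vectors as values.

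## 3 Algorithms and convergence results

Fix an integer $s\ge1$ and numbers $0<\eta\le1\le\nu$.

**Algorithm 1**

Step 1. Take $u^0\in K$ and set $k=0$.

Step 2 (prediction). Set $y_0=u^k$ and $a_0=0\in\mathbb R^{s+1}$. For $i=1,\dots,s_k$, where $s_k\le s$, choose an index $i'<i$ and real numbers $\rho_{ij}$, and put
$$y_i=P_K\Big[y_{i'}-\sum_{j<i}\rho_{ij}T(y_j)\Big],\qquad a_i=a_{i'}+(\rho_{i0},\dots,\rho_{i,i-1},0,\dots,0).$$
The accumulated coefficients must satisfy
$$\|a_i\|_1\le\frac\nu L,\qquad\sum_la_{il}\ge\frac\eta L,\qquad\|a_i-a_j\|_1\ge\frac\eta L\qquad(0\le j<i\le s_k).\tag{3}$$

Step 3 (correction). Choose any $D^k\in\operatorname{span}\{T(y_i),\ y_i-y_0:0\le i\le s_k\}$ and put $u^{k+1}=P_K[u^k-D^k]$. Increase $k$ and return to Step 2.

A *run* is any sequence obtainable in this way.

**Remark 1** (a) The method of [5] has $a_1=(\rho_k,0,0)$ and $a_2=(\rho_k,\rho_k,0)$. It is an instance of Algorithm 1 for all weights $\beta_1,\beta_2$ and step lengths $\alpha_k$, as long as $\eta/L\le\rho_k\le\nu/(2L)$.

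(b) With prediction steps in a fixed interval of this kind, Algorithm 1 also contains the extragradient method, the methods of [3, 4], and restarted vector extrapolation of the projection iteration followed by $P_K$.

(c) Step 3 need not decrease the distance to the solution set.

**Remark 2** Let $K=\mathcal H$, $T(u)=J(u-u^*)$ with $J$ linear, and $\rho=1/(2L)$. By Lemma 1, $G=I-\rho J+\rho^2J^2$ has norm at most $1$. Hence $P=N^{-1}\sum_{j<N}G^j$ satisfies $\|JP\|\le8L/N$. As a polynomial in $J$, it is a product of $N-1$ real quadratics with constant term $1$. Each factor is one iteration with a single predictor. So corrections alone give the rate $O(N^{-1})$ on affine equations.

We now give a correction that gains a logarithmic factor on all problems. Random and heavy-tailed step sizes appear in [13, 19]. The reweighting below follows the idea of the single-term estimator in [20].

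**Algorithm 2**

Step 1. Take $u\in K$, $\varepsilon>0$ and an integer $M\ge2$. Put
$$\rho=\frac1{2L},\qquad H=\sum_{t=2}^M\frac1t,\qquad\gamma=\frac{\rho^2\varepsilon^2H}{32},\qquad c_M=\Big(\sum_{t=1}^Mt^{-2}\Big)^{-1}.$$

Step 2. Draw $\tau\in\{1,\dots,M\}$, independently of the past, with $\mathbb P(\tau=t)=c_M/t^2$.

Step 3. Put $x_0=u$. For $t=1,\dots,\tau$, let $(x_t,v_t)$ be the pair $(x',v')$ given by (2) with $x=x_{t-1}$. Stop and return $x_t$ as soon as $\|v_t\|\le\rho\varepsilon$.

Step 4. With $q_0=0$ and $q_t=v_t/\|v_t\|^2$, replace $u$ by
$$u^+=P_K[x_\tau-\gamma\tau(q_\tau-q_{\tau-1})]$$
and return to Step 2.

Count Step 4 and the last $\min(\tau,2)$ extragradient steps as one iteration, and each earlier extragradient step as one iteration. Algorithm 2 is then an instance of Algorithm 1 with $(s,\eta,\nu)=(4,\frac12,1)$.

**Theorem 1** *Let $T$ be monotone and $L$-Lipschitz, and let the starting point lie within distance $R$ of a solution of (1). Algorithm 2 almost surely returns a point with residual at most $\varepsilon$. Its expected number of extragradient steps is at most*
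$$(H+1)\Big(\frac{128L^2R^2}{\varepsilon^2H^2}+2M^2\Big).$$
*If $x=LR/\varepsilon\ge4$ and $M=\lceil\sqrt x\,\rceil$, this is $O(x^2/\ln x)$.*

*Proof* Consider one cycle of Steps 2–4 from a fixed $u$. The sequence $(x_t,v_t)$ does not depend on $\tau$. Let $M'\in\{0,\dots,M\}$ be the largest index such that $\|v_t\|>\rho\varepsilon$ for all $1\le t\le M'$. For these $t$, put
$$\varphi_t=\langle q_t,x_t-u^*\rangle,\qquad\Delta_t=\|q_t\|^2-\|q_{t-1}\|^2,$$
and let $\varphi_0=0$. Monotonicity gives $\varphi_t\ge0$. For $t\ge2$ we have
$$\|q_t-q_{t-1}\|=\frac{\|v_t-v_{t-1}\|}{\|v_t\|\|v_{t-1}\|},\qquad\Delta_t=\frac{\|v_{t-1}\|^2-\|v_t\|^2}{\|v_t\|^2\|v_{t-1}\|^2}.$$
Lemma 1(b) therefore gives
$$\|q_t-q_{t-1}\|^2\le4\Delta_t,\qquad\langle q_{t-1},x_{t-1}-x_t\rangle\ge\mathbf 1_{t\ge2}-2\|v_t\|\sqrt{\Delta_t}.$$
Both inequalities also hold for $t=1$.

Let $\Theta=\|u-u^*\|^2-\|u^+-u^*\|^2$, with $\Theta=0$ if the cycle stops. If $\tau=t\le M'$, Lemma 1(a) yields
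$$\begin{aligned}\Theta&\ge\tfrac17\|v_t\|^2+2\gamma t\langle q_t-q_{t-1},x_t-u^*\rangle-4\gamma^2t^2\Delta_t\\&\ge2\gamma t(\varphi_t-\varphi_{t-1}+\mathbf 1_{t\ge2})-32\gamma^2t^2\Delta_t.\end{aligned}$$
Here we used $4\gamma t\|v_t\|\sqrt{\Delta_t}\le\frac17\|v_t\|^2+28\gamma^2t^2\Delta_t$.

Summation by parts shows that $\sum_{t\le M'}(\varphi_t-\varphi_{t-1})/t\ge0$. Also $\sum_{t\le M'}\Delta_t\le(\rho\varepsilon)^{-2}$. Consequently
$$\mathbb E\Theta\ge2c_M\gamma\sum_{t=2}^{M'}\frac1t-c_M\gamma H.$$
If $M'=M$, the right side equals $c_M\gamma H$. Otherwise the cycle stops with probability at least $c_M/M^2$. In both cases
$$\mathbb E\Theta\ge c_M\gamma H-2\gamma HM^2\,\mathbb P(\text{the cycle stops}).$$
Over any initial sequence of cycles, the values of $\Theta$ sum to at most $R^2$, and at most one cycle stops. The expected number of cycles is thus at most $c_M^{-1}(R^2/(\gamma H)+2M^2)$. Since $\mathbb E\tau=c_M(H+1)$, Wald's identity completes the proof. □

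Our main result shows that no correction gains more than a power of the logarithm.

**Theorem 2** *There is $c=c(s,\eta,\nu)>0$ with the following property. For all $N\ge2$ and $L,R>0$, there are a closed convex set $K\subset\ell^2$, a $1/L$-cocoercive operator $T$ on $K$, a solution $u^*$, and $u^0\in K$ with $\|u^0-u^*\|=R$, such that every run of Algorithm 1 from $u^0$ satisfies*
$$\min_{0\le k\le N}\operatorname{res}(u^k)\ge\frac{cLR}{\sqrt N\,\ln^4N}.\tag{4}$$

**Corollary 1** (a) *For fixed $s,\eta,\nu,L,R$, there is a single such problem on which every run satisfies $\operatorname{res}(u^k)\ge c'LR/(\sqrt k\ln^5k)$ for all $k\ge2$, where $c'=c'(s,\eta,\nu)>0$.*

(b) *Suppose that the coefficients in Algorithm 1 are deterministic functions of $k$ and of the inner products among $u^*$ and the points and operator values computed so far. Then (4) holds for this rule on a problem of dimension at most $(s+2)(N+1)$.*

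(c) *Let $s\ge4$ and $\eta\le\frac12$. For large $x=LR/\varepsilon$, the best worst-case expected number of iterations that Algorithm 1 needs to reach residual $\varepsilon$, over monotone $L$-Lipschitz problems in $\ell^2$, lies between constant multiples of $x^2/\ln^8x$ and $x^2/\ln x$.*

Both statements are proved in the next section.

## 4 A worst-case example

As in [8], a slowly rotating component keeps the residual large. It can be reduced quickly only by corrections with large weights that nearly cancel. We add idle components driven by a small force that changes irregularly from one predictor to the next, so that this force cannot cancel.

A large correction then throws an idle component far out. There it starts to rotate and drives a stronger force at the next level. Frequent large corrections therefore climb through the levels. From a certain level on, the irregular force acts on the original component and makes large corrections increase its norm.

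By rescaling $T$ and renaming $\eta/\nu$ as $\eta$, we may assume that (3) reads
$$\|a_i\|_1\le1,\qquad\sum_la_{il}\ge\eta,\qquad\|a_i-a_j\|_1\ge\eta.$$
We first fix $\theta>0$ sufficiently small in terms of $s$ and $\eta$, and then take $N$ sufficiently large in terms of $s,\eta,\theta$. Smaller $N$ are covered by decreasing $c$. In Lemmas 3–6, the constants in $O(\cdot)$ are absolute. Put
$$c_0=\frac1{2\sqrt{s+1}},\quad Q=\theta^{-3},\quad\sigma=\theta^5Q^{-s},\quad\delta=\frac{16C_0\sigma}\theta,\quad\kappa=\frac4{c_0\sigma},$$
$$p=\lceil2\log_2N\rceil,\quad h=4800\kappa p^2,\quad m=\Big\lceil\log_2\frac{800\kappa N}h\Big\rceil,\quad n=(s+1)N+1.$$
The *radii* are the numbers $A=2^jh^4$ with $0\le j\le m$. Let
$$\omega_A=(hA)^{-1/2},\qquad\mu_A=h/A=h^2\omega_A^2.$$
We write $A_*$ for the largest radius and $\omega_*,\mu_*$ for its parameters. For large $N$,
$$1\le m\le p,\qquad\mu_A\le\omega_A\le h^{-5/2},\qquad Q^p\ge N^2\ge\frac{\sqrt n}{\sigma\mu_*}.\tag{5}$$

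**Example 1** A *cell* is a triple $d=(\ell,A,i)$ with an integer *level* $\ell\ge0$, a radius $A$, and $1\le i\le n$. The $n$ cells with given $(\ell,A)$ form a *chain*, ordered by $i$. Let $\mathcal H$ consist of the families $u=(u_d)$, $u_d\in E$, with
$$\|u\|^2=\sum_dQ^{2\ell(d)}|u_d|^2<\infty.$$
This space is isometric to $\ell^2$. Let $K$ be the set of $u$ with $|u_d|\le A$ for every cell $d=(\ell,A,i)$. Then $P_K$ acts cell by cell.

Let $\Pi$ be the projection of $E$ onto the ball of radius $5$. For a cell $d$ of radius $A$, put
$$z_d(u)=(\Pi u_d,\sqrt{\mu_A}\,u_d).$$
For any cell $d$ and radius $A$, let $\ell_A(d)=\ell(d)$ if $d$ has radius $A$, and $\ell_A(d)=\ell(d)-p$ otherwise. Define
$$S_{\ell,A}(u)=\big(\chi(\ell-\ell_A(d))\,z_d(u)\big)_d,\qquad\chi(t)=\begin{cases}1/(\theta\sigma),&t<0,\\\theta^{-3},&0\le t\le s,\\0,&t>s.\end{cases}$$
We regard $S_{\ell,A}(u)$ as an element of the unweighted direct sum, identified with $\ell^2$. Put
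$$\Psi_{\ell,A}(u)=\Phi(S_{\ell,A}(u))-\Phi(0),\qquad\text{so that}\quad|\Psi_{\ell,A}|\le2.$$

In each chain, put
$$\vartheta_i=\tfrac\pi2\min\{1,(|u_{(\ell,A,i)}|-2)_+\},\qquad w_{(\ell,A,i)}(u)=\cos\vartheta_i\prod_{j<i}\sin\vartheta_j.$$
These are spherical coordinates. Hence the vector $w$ of a chain has norm at most $1$ and is $1$-Lipschitz in $\vartheta$. Moreover, $w_d=0$ when $|u_d|\ge3$.

For $d=(\ell,A,i)$, let $f_d=(1,\Psi_{\ell+p,A_*})$ if $A=A_*$, and $f_d=(1,0)$ otherwise. Thus $1\le|f_d|\le3$. The operator is
$$\begin{aligned}T_d(u)&=\mu_Au_d+\theta\,\Pi u_d+\omega_A\Gamma(f_d(u))u_d+\zeta_d(u),\\\zeta_d(u)&=\sigma w_d(u)\,\Gamma(0,\Psi_{\ell,A}(u))\,r(u_d/\delta).\end{aligned}\tag{6}$$
The starting point $u^0$ has a component of length $A_*$ in the cell $(p,A_*,1)$ and is zero elsewhere.

When the cell is clear, we write $\omega$ and $\mu$ without subscripts.

**Lemma 3** *The operator $T$ maps $K$ into $\mathcal H$, satisfies $T(0)=0$, and is $1$-cocoercive.*

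*Proof* Clearly $T(0)=0$. For $u,u'\in K$, let $\Delta$ denote the difference of values at $u$ and $u'$. Put
$$X^2=\sum_dQ^{2\ell(d)}|\Delta z_d|^2,\qquad Z^2=\sum_{\ell,A}Q^{2\ell}|\Delta\Psi_{\ell,A}|^2.$$
We have
$$\sum_{t\in\mathbb Z}Q^{2t}\chi(t)^2\le\frac{4\theta^4}{\sigma^2},\qquad\sum_AQ^{2\ell_A(d)}\le2Q^{2\ell(d)}.$$
Since $\Phi$ is $1$-Lipschitz, it follows that $\sigma Z\le3\theta^2X$.

Both $w$ and $r(u_d/\delta)$ depend only on the vectors $\Pi u_d$. Changing the three factors of $\zeta$ one at a time gives
$$\|\Delta\zeta\|\le\sigma\big(\pi X+Z+2C_0X/\delta\big)\le\theta X/4.$$

The difference of the third terms in (6) is $\omega\Gamma(f_d(u))\Delta u_d+\omega\Gamma(\Delta f_d)u'_d$. Its first part is orthogonal to $\Delta u_d$. Its second part is supported on cells of radius $A_*$. By (5), the norm of that part in $\mathcal H$ is at most
$$\omega_*A_*\sqrt n\,Q^{-p}Z\le\sqrt{\mu_*}\,\sigma Z\le3\theta^2\sqrt{\mu_*}\,X.$$
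Its inner product with $\Delta u$ is therefore at least $-3\theta^2X^2$. Since $\mu+3\omega\le4\sqrt\mu/h$, these estimates also give $\|\Delta T\|\le2\theta X$. Taking $u'=0$ shows that $T(u)\in\mathcal H$.

Now let $\|\Delta u\|\le1$. If $\Delta\zeta_d\ne0$, then $|u_d|,|u'_d|\le4$, so $\Delta u_d=\Delta\Pi u_d$. Hence $\langle\Delta\zeta,\Delta u\rangle\ge-\theta X^2/4$. As $\Pi$ is firmly nonexpansive,
$$\langle\Delta T,\Delta u\rangle\ge(\theta-\theta/4-3\theta^2)X^2\ge\|\Delta T\|^2.$$
Thus $I-2T$ is nonexpansive on pairs at distance at most $1$. Subdividing segments shows that it is nonexpansive on $K$, which is the assertion. □

We next study one iteration from $u\in K$, with predictors $y_j$. For a coefficient vector $b$, write
$$\alpha=\sum_jb_j,\qquad B=\|b\|_1,\qquad T[b]=\sum_jb_jT(y_j),$$
and use the same bracket notation for other maps. We call $b$ *balanced* if $|\alpha|\le3\theta B$. At the point $u$, a cell $d$ of radius $A$ is

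- *free* if $|u_d|<1$;
- *charged* if $|u_d|\ge A/2$, and *full* if $|u_d|=A$;
- *active* if it is charged or $1\le|u_d|\le4$.

A chain $(\ell,A)$ *separates* $y_0,\dots,y_i$ if their images under $S_{\ell,A}$ are at mutual distance at least $s+1$. In that case Gershgorin's theorem, applied to the Gram matrix of the vectors $\Phi(S_{\ell,A}(y_j))$, gives
$$|\alpha|+|\Psi_{\ell,A}[b]|\ge\Big|\sum_jb_j\Phi(S_{\ell,A}(y_j))\Big|\ge c_0B\tag{7}$$
for all $b$ supported on $\{0,\dots,i\}$.

**Lemma 4** (a) *We have $y_i=u-T[a_i]$ for every $i$, so no projection acts in Step 2. Also $u-T(u)\in K$.*

(b) *If $d$ is charged, there is $\bar\mu\in[\mu,2\mu]$ such that, for all $b$,*
$$\left|\frac{|u_d-T_d[b]|}{|u_d|}-\sqrt{(1-\alpha\bar\mu)^2+\omega^2|f_d[b]|^2}\right|\le45B\omega^2.\tag{8}$$

(c) *If $d$ is active and $a_i-a_j$ is not balanced, then $|z_d(y_i)-z_d(y_j)|\ge\theta^2\eta/2$.*

(d) *Let $d$ be the first free cell of a chain that has no active cell and separates $y_0,\dots,y_i$. Then $|T_d[b]|\ge c_0\sigma B/2$ for every balanced $b$ supported on $\{0,\dots,i\}$.*

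*Proof* From (6), $|T_d(y)|\le4\omega|y_d|+6\theta$. Suppose that $y_j=u-T[a_j]$ for $j<i$. Induction on $j$ gives
$$|T_d[a_j]|\le8\omega|u_d|+12\theta\qquad(j\le i).\tag{9}$$
If $d$ is not charged, (9) shows that $|u_d-T_d[a_i]|\le A$.

Let $d$ be charged. Then $\omega|u_d|\ge1$, so $|(y_j)_d-u_d|\le9\omega|u_d|$ for $j<i$. In particular $|(y_j)_d|>5$ and $\zeta_d(y_j)=0$. Moreover, $\theta|\Pi(y_j)_d-\Pi u_d|\le\mu|(y_j)_d-u_d|$. With $\bar\mu=\mu+5\theta/|u_d|$, we obtain
$$\big|T_d[b]-\alpha\bar\mu u_d-\omega\Gamma(f_d[b])u_d\big|\le45B\omega^2|u_d|\tag{10}$$
for $b$ supported on indices below $i$. Lemma 2(b) now gives (8) for such $b$. Taking $b=a_i$ and using $\mu=h^2\omega^2$, we find
$$|u_d-T_d[a_i]|\le(1-\eta\mu/2+50\omega^2)|u_d|\le A.$$
Thus $u-T[a_i]\in K$, which completes the induction. The admissible choice $a_1=(1,0,\dots,0)$ gives $u-T(u)\in K$. This proves (a), and then (10) and (8) hold for all $b$.

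Next let $|u_d|\le4$. By (9), $\Pi$ acts as the identity on every $(y_j)_d$. Since $\omega\le\theta\sigma$ for large $N$,
$$T_d(y_j)=\theta(y_j)_d+\zeta_d(y_j)+O(\theta\sigma),\qquad|\zeta_d|\le2\sigma.$$
Define $\beta_0=1$ and $\beta_j=1-\theta\sum_la_{jl}\beta_l$. By induction, $|\beta_j-1|\le2\theta$ and $(y_j)_d=\beta_ju_d+O(\sigma)$. Hence
$$T_d[b]=\theta\beta u_d+\zeta_d[b]+O(\theta\sigma B),\qquad|\beta-\alpha|\le2\theta B,\tag{11}$$
where $\beta=\sum_jb_j\beta_j$.

For (c), take $b=a_i-a_j$. Then $y_j-y_i=T[b]$, $B\ge\eta$ and $|\alpha|>3\theta B$. If $1\le|u_d|\le4$, then (11) gives $|T_d[b]|\ge\theta^2B-O(\sigma B)\ge\theta^2\eta/2$. If $d$ is charged, then (10) and $|f_d[b]|\ge|\alpha|$ give $|T_d[b]|\ge\theta B\omega A$. Since $\sqrt\mu\,\omega A=1$, (c) follows in both cases.

For (d), the cells preceding $d$ in its chain have length greater than $4$ at $u$. By (9), they have length at least $3$ at every $y_j$, while $|(y_j)_d|\le2$. Thus $w_d(y_j)=1$.

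We claim that $r((y_j)_d/\delta)=r(u_d/\delta)+O(\theta)$. The perturbation $O(\sigma)$ changes $r$ by $O(C_0\sigma/\delta)=O(\theta)$. Multiplication by $\beta_j$ does not change $r$ if $|u_d|\ge2\delta$, and changes it by at most $4C_0\theta$ otherwise. This proves the claim, and (11) becomes
$$T_d[b]=\theta\beta u_d+\sigma\Gamma(0,\Psi_{\ell,A}[b])\,r(u_d/\delta)+O(\theta\sigma B),\qquad|\beta|\le5\theta B.$$
By (7), the second term has length at least $(c_0-3\theta)\sigma B$. If $|u_d|\ge\delta$, the first term is orthogonal to it. If $|u_d|<\delta$, the first term is $O(\theta\sigma B)$. For small $\theta$, this proves (d). □

Define the *height*
$$\lambda_A(u)=\max\{\ell_A(d):d\text{ is active at }u\},$$
with $\max\emptyset=-\infty$. Only finitely many cells are active, and $\lambda_{A'}(u)\ge\lambda_A(u)-p$ for any two radii. In the next two lemmas we assume that every chain has a free cell at $u$.

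**Lemma 5** *If $\lambda=\lambda_A(u)\ge0$, then every chain $(\ell,A)$ with $\ell\le\lambda+1$ separates all the points $y_j$.*

*Proof* We show by induction on $i$ that $(\ell,A)$ separates $y_0,\dots,y_i$ whenever $\ell\le\lambda+s+1-i$. The case $i=0$ is trivial. Let $i\ge1$, $j<i$ and $b=a_i-a_j$.

Suppose that $b$ is not balanced. Take an active cell $d$ with $\ell_A(d)=\lambda$. Since $\ell-\lambda\le s$, it enters $S_{\ell,A}$ with a factor at least $\theta^{-3}$. By Lemma 4(c), the images of $y_i$ and $y_j$ are at distance at least $\eta/(2\theta)$.

Suppose that $b$ is balanced, and put $\ell'=\lambda+s+2-i$. The chain $(\ell',A)$ has no active cell because $\ell'>\lambda$. It separates $y_0,\dots,y_{i-1}$ by induction, and $b$ is supported on these indices. Its first free cell enters $S_{\ell,A}$ with the factor $1/(\theta\sigma)$ because $\ell'>\ell$. By Lemma 4(d), the images are at distance at least $c_0\eta/(2\theta)$.

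Both distances exceed $s+1$ when $\theta$ is small. □

By Lemma 4(a), the new iterate has the form $u^+=P_K[u-T[b]]$. Fix one such $b$. We call the correction *long* if $b$ is balanced and $B\ge\kappa h^4$. Its *cost* is $t=B$ if it is long, and $t=\kappa h^4$ otherwise.

**Lemma 6** (a) *If $d$ is charged and $100t\omega^2\le1$, then $|u_d^+|\ge e^{-100t\omega^2}|u_d|$.*

(b) *Suppose in addition that the correction is long, $d=(\ell,A_*,i)$ and $\lambda_{A_*}(u)\ge\ell+p$. Then either $d$ is full at $u^+$, or $|u_d^+|\ge e^{100t\omega^2}|u_d|$.*

(c) *If the correction is long, $\lambda_A(u)\ge0$ and $B\ge\kappa A$, then some cell of the chain $(\lambda_A(u)+1,A)$ is full at $u^+$.*

*Proof* Let $d$ be charged and put $\varrho=|u_d-T_d[b]|/|u_d|$. Then $|u_d^+|=\min\{A,\varrho|u_d|\}$. We have $|f_d[b]|\ge|\alpha|$ and
$$(1-\alpha\bar\mu)^2+\omega^2\alpha^2\ge1-\bar\mu^2/\omega^2\ge1-4h^4\omega^2.$$
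So (8) gives
$$\varrho\ge1-(4h^4+45B)\omega^2.\tag{12}$$

Suppose next that $B\ge h^4$ and $|f_d[b]|\ge\theta B$. The expression under the root in (8) is then at least
$$1-4Bh^2\omega^2+\theta^2B^2\omega^2\ge1+\tfrac12\theta^2B^2\omega^2.$$
Use $\sqrt{1+\xi^2/2}\ge1+\frac15\min\{\xi,\xi^2\}$ with $\xi=\theta B\omega$, and note that $\min\{\xi,\xi^2\}\ge\theta^2h^2B\omega^2$. For large $N$ this gives
$$\varrho\ge1+200B\omega^2.\tag{13}$$

If $B\le t$, then (12) gives $\varrho\ge1-50t\omega^2\ge e^{-100t\omega^2}$. If $B>t$, then $b$ is not balanced and (13) applies. This proves (a).

In (b), Lemma 5 and (7) give $|f_d[b]|\ge c_0B/2\ge\theta B$. Hence (13) applies with $B=t$, and $1+200t\omega^2\ge e^{100t\omega^2}$.

For (c), let $d$ be the first free cell of the stated chain. Lemmas 5 and 4(d) give $|u_d-T_d[b]|\ge c_0\sigma B/2-1\ge2A-1\ge A$. □

*Proof of Theorem 2* Consider any run from $u^0$. If a point vanishes in a chain beyond position $i$, then its image under $T$ vanishes there beyond position $i+1$, as in the classical examples of [21]. Thus the last cell of every chain is zero at $u^0,\dots,u^{N-1}$, and Lemma 6 applies to the first $N$ iterations.

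Fix $k\le N$. Let $k_0\le k$ be the last time at which some cell of radius $A_*$ and level at least $p$ is full. Such a time exists by the choice of $u^0$. Let $d_0$ be such a cell and $\ell_0$ its level. We prove by induction that $d_0$ is charged at all times from $k_0$ to $k$.

Assume this at the times $k_0,\dots,k'-1$, where $k'\le k$, and consider the corrections made at these times. At each of them,
$$\lambda_{A_*}\ge\ell_0,\qquad\lambda_A\ge\ell_0-p\ge0\quad\text{for all }A.$$
By Lemma 6(c) and the choice of $k_0$, no long correction among them has $B\ge\kappa A_*$. Each long correction therefore has a unique *type* $A<A_*$ with $\kappa A\le B<2\kappa A$. Call it *high* if $\lambda_A\ge\ell_0+2p$ when it is made, and *low* otherwise. Let $V$ and $U$ be the total costs of the high and the low corrections, respectively. The total cost $W$ of all the corrections considered satisfies
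$$W\le\kappa h^4N+U+V.\tag{14}$$

We now bound $U$. Fix $A<A_*$. Let $W_j$ be the cost accumulated from time $k_0$ before the correction at time $j$. Group the corrections according to the value of $\lfloor200W_j/(hA)\rfloor$. There are at most $1+200W/(hA)$ groups.

Let $j<j'$ be the times of two long corrections of type $A$ in one group. By Lemma 6(c), the first makes a cell of the chain $(\lambda_A(u^j)+1,A)$ full. The corrections between the two cost at most $hA/200=1/(200\omega_A^2)$ in total. By repeated use of Lemma 6(a), that cell keeps length at least $e^{-1/2}A>A/2$ until time $j'$. Hence
$$\lambda_A(u^{j'})\ge\lambda_A(u^j)+1.$$
At a low correction of type $A$, the height $\lambda_A$ is one of the $3p$ integers in $[\ell_0-p,\ell_0+2p)$. Each group therefore contains at most $3p$ such corrections. Summing over the $m$ types gives
$$U\le\sum_{A<A_*}6p\kappa A\Big(1+\frac{200W}{hA}\Big)\le6p\kappa A_*+\frac{1200\kappa pm}hW\le6p\kappa A_*+\frac W2.$$
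With (14), we conclude that
$$U-V\le12p\kappa A_*+\kappa h^4N.\tag{15}$$

Every cost considered is at most $\kappa A_*$, so $100t\omega_*^2\le1$. At a high correction, $\lambda_{A_*}\ge\ell_0+p$. Also, $d_0$ is not full at any time in $(k_0,k]$. Apply Lemma 6(b) to the high corrections and Lemma 6(a) to all the others. By (15),
$$\ln\frac{A_*}{|u^{k'}_{d_0}|}\le\frac{100(\kappa h^4N+U-V)}{hA_*}\le\frac{200\kappa N}{h2^m}+\frac{1200\kappa p}h\le\frac12.$$
So $d_0$ is charged at time $k'$, and the induction is complete.

In a charged cell, $\zeta_d=0$ and the third term of (6) is orthogonal to the first two. Since $\ell_0\ge p$ and $\|u^0\|=Q^pA_*$,
$$\|T(u^k)\|\ge\tfrac12Q^{\ell_0}\omega_*A_*\ge\tfrac12\omega_*\|u^0\|.$$
Moreover, $\omega_*^{-2}=2^mh^5\le1600\kappa h^4N$, and $h$ is of order $\ln^2N$.

Finally, undo the normalization by using the operator $(L/\nu)T$, which is $1/L$-cocoercive. By Lemma 4(a) and convexity, $u^k-T(u^k)/\nu\in K$. Hence $\operatorname{res}(u^k)=(L/\nu)\|T(u^k)\|$. The point $u^*=0$ is a solution, and a dilation of the problem gives $\|u^0\|=R$. This proves (4). □

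*Proof of Corollary 1* (a) Take the direct sum of the examples with $N=2^j$ and initial distances $\sqrt6R/(\pi j)$, $j\ge1$. A run on the sum restricts to a run on each summand. Apply (4) with $j=\lceil\log_2k\rceil$.

(b) Run the rule on the example. Let $\mathcal V$ be the span of $u^0,\dots,u^N$, of $T(u^N)$, and of all operator values used. Then $\dim\mathcal V\le(s+2)(N+1)$, and $\mathcal V$ contains the predictors by Lemma 4(a). The operator $P_{\mathcal V}T$ is $1/L$-cocoercive on $K\cap\mathcal V$ and vanishes at $0$. All the projections used lie in $\mathcal V$. The rule therefore produces the same run, with the same residuals, on this smaller problem.

(c) The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $N=\lfloor c''x^2/\ln^8x\rfloor$ and a sufficiently small $c''>0$. □

**Remark 3** Theorem 1 shows that the logarithmic factor in (4) cannot be removed when $s\ge4$ and $\eta\le\frac12$. We have not determined its exact power. The proof of Theorem 2 uses the constraint set and all three conditions in (3). It does not treat unconstrained problems, or self-adaptive rules whose prediction steps leave every fixed interval $[\eta/L,\nu/L]$.
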